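# Uniform Convergence of Empirical Means for Mixed-Integer Linear Recourse with Real and Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study empirical approximations of two-stage stochastic programs whose second stage is a mixed-integer linear program with arbitrary real random coefficients. If the value function is lower semicontinuous and the recourse function has an integrable envelope, the empirical means converge uniformly almost surely. This requires a boundedness and a half-space condition on the right-hand side, both automatic when it is affine in a bounded first-stage decision. For fixed costs and matrices with complete recourse and dual feasibility, convergence for all admissible right-hand sides is equivalent to lower semicontinuity, for which we give a geometric criterion. For affine right-hand sides we prove a functional central limit theorem under a sharp tail condition on the size of the integer variables.

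**Key words:** Stochastic Programming, Empirical Measures, Uniform Convergence, Random Recourse Matrix, Mixed-Integer Programs with Irrational Data.

## 1 Introduction

A decision taken under uncertainty can often be corrected later, but only in indivisible steps. Stochastic programs with mixed-integer recourse describe this situation. Their theory is usually developed for a fixed rational recourse matrix, which excludes, for instance, continuously distributed yields. Here every coefficient of the second stage may be a real random variable. The problem is

$$\min_{x\in X}\Big[c^Tx+\int f(x,\omega)P(d\omega)\Big],\qquad f(x,\omega)=\Phi\big(\xi(\omega),b(x,\omega)\big), \tag{1.1}$$

where, for $t\in\mathbb R^k$ and data $\xi=(q,q',W,W',h,T)$ with $m$ rows,

$$\Phi(\xi,t)=\inf\big\{q^Ty+q'^Ty' \mid Wy+W'y'=h-Tt,\ y\in\mathbb Z_+^{n_y},\ y'\in\mathbb R_+^{n_y'}\big\}. \tag{1.2}$$

The set $X\subset\mathbb R^{n_x}$ is Borel and $(\Omega,\Sigma,P)$ is complete. The map $\xi$ is measurable into the Euclidean space $\Xi$ of all data, and $b$ is jointly measurable. Given an independent sample $s_1,s_2,\dots$ from $P$, we ask whether

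$$F_n(x)=\frac1n\sum_{i=1}^nf(x,s_i)\quad\text{tends to}\quad F(x)=\int f(x,\omega)P(d\omega)$$

uniformly on $X$, almost surely.

Two special cases recur. In the *linear model*, $b(x,\omega)=x$, so the right-hand side is $h(\omega)-T(\omega)x$. In the *fixed-data model*, $q,q',W,W'$ are constant and $f(x,\omega)=\Psi(b(x,\omega))$, where $\Psi$ denotes (1.2) with $h=0$ and $T=-I$.

Pflug, Ruszczyński and Schultz [17, Proposition 3.1] proved uniform convergence for the fixed-data model with rational $W,W'$. They assume complete recourse and dual feasibility,

$$W\mathbb Z_+^{n_y}+W'\mathbb R_+^{n_y'}=\mathbb R^m, \tag{1.3}$$

$$D:=\{u: W^Tu\le q,\ W'^Tu\le q'\}\ne\emptyset, \tag{1.4}$$

and two conditions on $b$ (see Definition 2.2 for stability):

- **(H1)** For each $a\in\mathbb R^m$, the indicators of $\{\omega:a^Tb(x,\omega)\le a_0\}$, $x\in X$, $a_0\in\mathbb R$, form a $P$-stable class.
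- **(H2)** The function $\sup_x\|b(x,\cdot)\|$ is integrable.

We improve this result in three ways.

1. Theorem 4.1 allows arbitrary real random data and assumes neither (1.3) nor (1.4). It requires a version of (H1) with data-dependent half-spaces, boundedness of $b(\cdot,\omega)$, lower semicontinuity of $\Phi(\xi(\omega),\cdot)$, and an integrable envelope of $f$. In the linear model on a polytope, lower semicontinuity in $x$ and the envelope suffice.
2. Theorem 4.5 determines exactly which real data satisfying (1.3) and (1.4) admit the conclusion of [17]. Rationality cannot just be deleted: Example 4.7 violates no other hypothesis of [17], has an affine right-hand side, and lacks uniform convergence.
3. For the linear model, Theorem 5.1 gives the rate $n^{-1/2}$ and a functional central limit theorem under a tail condition on the logarithm of a bound for the integer variables. For bounded $X$, finite $f$ and fixed rational matrices, a second-moment condition suffices, even with random costs and unbounded support (Corollary 5.3).

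We comment on related work. Artstein and Wets [1] obtain epi-convergence for general lower semicontinuous integrands. Eichhorn and Römisch [9] prove a functional central limit theorem for mixed-integer recourse with fixed costs and matrices and bounded support. Krätschmer [11, 12] gives limit theorems and deviation bounds for integrands with a fixed finite number of pieces, as arise under compact support. Römisch and Vigerske [19] study stability with random costs and a fixed recourse matrix. The bounds of [6] concern integrality of the decision $x$. Nguyen, Westerhout and Guo [16] treat integrands definable in an o-minimal structure, a property that unbounded integer variables generally destroy. For Lipschitz integrands, Tian and Royset [21] let the complexity of the integrand vary over countably many events, a device that we also use. The use of Talagrand's criterion with unions of polyhedra comes from [17].

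The structure theory of value functions in [2, 4] relies on rationality, and irrational data are known to cause pathologies [15]. Our substitute is Lemma 3.1. The closest results we know state that compact mixed-integer convex representable sets are finite unions of compact convex sets. This was shown by Lubin, Vielma and Zadik [14] under a rationality condition, and by Xu, Wei and Yu [23] without it. We need a polyhedral version for closures and prove it directly. Approximation by lattice points along recession directions is a known technique; see [3].

Section 2 recalls facts on empirical measures, and Section 3 analyses value functions. Sections 4 and 5 contain the results on uniform convergence and its rate. Section 6 discusses their scope.

## 2 Prerequisites on empirical measures

Write $P_n=\frac1n\sum_{i\le n}\delta_{s_i}$, and let $\|\cdot\|$ be the maximum norm. All classes below have the form $\{\varphi(x,\cdot):x\in X\}$ with $\varphi$ jointly measurable. By the projection theorem, suprema and existence quantifiers over $X$ preserve measurability for completed measures. Changing $\varphi$ on one null set of $\Omega$ affects none of the following properties.

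**Definition 2.1.** A class of integrable functions is a *$P$-uniformity class* if $\sup_x|\int\varphi(x,\cdot)\,d(P_n-P)|\to0$ almost surely. It is *$P$-Donsker* if $x\mapsto\sqrt n\int\varphi(x,\cdot)\,d(P_n-P)$ converges weakly in $\ell^\infty(X)$ to a tight centred Gaussian process.

**Definition 2.2.** A class of possibly extended-real-valued functions is *$P$-stable* if, whenever $\alpha<\beta$ and $P(A)>0$, there is an $n$ for which

$$P^{2n}\big\{(s,s')\in A^n\times A^n:\ \exists x\ \forall i\ \ \varphi(x,s_i)<\alpha,\ \varphi(x,s_i')>\beta\big\}<P(A)^{2n}. \tag{2.1}$$

**Theorem 2.3** ([20], Theorem 2). *For real-valued $\varphi$ the following are equivalent:*

*(a) the class is a $P$-uniformity class and its integrals are bounded in $x$;*

*(b) the class is $P$-stable and $\sup_x|\varphi(x,\cdot)|$ is integrable.*

**Remark 2.4** ([20], Proposition 24). Pointwise minima and maxima of finitely many $P$-stable classes of indicators are $P$-stable.

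A family of sets *shatters* a finite set if it cuts out all its subsets. Its *VC dimension* is the supremum of the sizes of shattered sets.

**Theorem 2.5** ([18], Chapter II; [22], Example 2.3.5 and Theorems 2.5.2, 2.6.7, 2.14.1).

*(a) If $g$ ranges over a $d$-dimensional space of functions, the sets $\{g\le0\}$ have VC dimension at most $d$. They cut out at most $(ep/d)^d$ subsets of any $p\ge d$ points.*

*(b) Suppose that $|\varphi(x,\cdot)|\le v\in L^2(P)$ for all $x$, and that the sets $\{(\omega,\alpha):\varphi(x,\omega)\le\alpha\}$ have VC dimension at most $d$, where $d\ge1$. Then the class is $P$-Donsker and, with an absolute constant $C$,*

$$\mathbb E\sup_x\Big|\int\varphi(x,\cdot)\,d(P_n-P)\Big|\le C\|v\|_{L^2}\sqrt{d/n}.$$

*(c) The indicators of a jointly measurable family of finite VC dimension form a $P$-uniformity class, and hence a $P$-stable class.*

## 3 Value functions with real data

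Every closed subgroup of a finite-dimensional real vector space has the form $V+\Lambda$, where $V$ is the largest subspace it contains and $\Lambda$ is a lattice whose span meets $V$ only in $0$ [5, Chapter VII, §1]. In particular, $V$ is open in the group, and a bounded set meets only finitely many of the cosets $\lambda+V$, $\lambda\in\Lambda$.

**Lemma 3.1.** *Let $M$ be a closed subgroup of a finite-dimensional real vector space $E$, let $Q\subset E$ be a polyhedron, and let $\pi$ be an affine map with $\pi(Q)$ bounded. Then $\operatorname{cl}\pi(M\cap Q)$ is a finite, possibly empty, union of polytopes.*

**Proof.** We use induction on $\dim E$. The cases $\dim E=0$ and $M\cap Q=\emptyset$ are trivial. After translating by a point of $M\cap Q$, we have $0\in M\cap Q$. If $M\cap Q$ does not span $E$, restrict to its span and apply the induction hypothesis.

Otherwise $E/M$ is compact and $Q$ has interior points. The preceding reduction applies to every facet of $Q$, so only $M\cap\operatorname{int}Q$ remains to be treated.

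Let $R$ be the recession cone of $Q$, put $U=R-R$, and let $\sigma:E\to E/U$ be the quotient map. Then $\sigma(Q)$ is a polytope, and it is the closure of the open convex set $O=\sigma(\operatorname{int}Q)$. Put $H=\operatorname{cl}\sigma(M)$. We claim that

$$\operatorname{cl}\sigma(M\cap\operatorname{int}Q)=\operatorname{cl}(H\cap O). \tag{3.1}$$

The inclusion $\subset$ is clear. Since $\sigma(M)\cap O$ is dense in $H\cap O$, for the converse it suffices to approximate $\sigma(z)$, where $z\in M$ and $z+u\in\operatorname{int}Q$ for some $u\in U$.

The closure of the image of $R$ in $E/M$ is a closed subsemigroup of a compact group, hence a subgroup. It therefore contains the image of $-u$. Thus there are $r\in R$ and $z'\in M$ for which $e=z'-u-r$ is arbitrarily small. For small $e$,

$$z+z'=(z+u+e)+r\in M\cap\operatorname{int}Q,\qquad \sigma(z+z')=\sigma(z)+\sigma(e).$$

This proves (3.1).

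The closed group $H$ is a union of parallel affine subspaces, of which finitely many meet $O$. For each such subspace $L$, the set $\operatorname{cl}(L\cap O)=L\cap\sigma(Q)$ is a polytope. So (3.1) is a finite union of polytopes. Finally, since $\pi(Q)$ is bounded, $\pi=\pi'\circ\sigma$ for an affine map $\pi'$. By compactness, $\operatorname{cl}\pi(M\cap\operatorname{int}Q)$ is the image of (3.1) under $\pi'$. □

Let

$$\Phi_*(\xi,t)=\sup_{j\in\mathbb N}\ \inf_{\|t'-t\|\le1/j}\Phi(\xi,t')$$

be the lower semicontinuous hull in $t$. Both $\Phi$ and $\Phi_*$ are Borel functions. Indeed, for fixed $y$ the infima over the continuous variables are semialgebraic in $(\xi,t)$, and there are countably many $y$.

**Proposition 3.2.** *Let $\mu$ be a Borel probability measure on $\Xi$, let $r>0$ and $\alpha\in\mathbb R$. There are a Borel set $B$ with $\mu(B)>0$, a number $N$, and Borel functions $a_{ij}:\Xi\to\mathbb R^k$, $a^0_{ij}:\Xi\to\mathbb R$ such that, for $\xi\in B$ and $\|t\|<r$,*

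$$\Phi_*(\xi,t)<\alpha\ \Longrightarrow\ t\in\bigcup_{i=1}^N\bigcap_{j=1}^N\{\tau:a_{ij}(\xi)^T\tau\le a^0_{ij}(\xi)\}\ \Longrightarrow\ \Phi_*(\xi,t)\le\alpha. \tag{3.2}$$

**Proof.** Let $Z(\xi)$ be the closure of the set of all $t$ with $\|t\|\le r$ for which (1.2) has a feasible point of cost at most $\alpha$. Both implications hold with $Z(\xi)$ as the middle set. Moreover, $Z(\xi)$ is a finite union of polytopes, by Lemma 3.1 with $M=\mathbb R^k\times\mathbb Z^{n_y}\times\mathbb R^{n_y'}$ and $\pi(t,y,y')=t$.

It remains to choose the inequalities measurably. For an array $\theta=(a_{ij},a^0_{ij})_{i,j\le N}$, let $U_N(\theta)$ be the corresponding union of polyhedra, and put

$$\Gamma_N=\{(\xi,\theta):Z(\xi)=U_N(\theta)\}.$$

The distance of a fixed point from $U_N(\theta)$ is semialgebraic in $\theta$. Its distance from $Z(\xi)$ is a countable infimum of semialgebraic functions of $\xi$. Two closed sets agree exactly when their distance functions agree on $\mathbb Q^k$, so $\Gamma_N$ is Borel.

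The projections of the $\Gamma_N$ cover $\Xi$. By the Jankov–von Neumann theorem [10, Theorems 18.1 and 21.10], each projection is $\mu$-measurable and carries a $\mu$-measurable selection of $\Gamma_N$. Choose a projection of positive measure, and a Borel function $\theta(\cdot)$ agreeing with the selection almost everywhere on it. Then take $B=\{\xi:(\xi,\theta(\xi))\in\Gamma_N\}$. □

We next determine when $\Psi$ is lower semicontinuous. In that case so is $\Phi(\xi,t)=\Psi(h-Tt)$, for all $h$ and $T$.

Assume (1.4). Call a column of $W$ or $W'$ *tight* if its dual inequality holds with equality throughout $D$. Fix $u\in D$ at which all other inequalities are strict. Then

$$\Psi_0(t)=\Psi(t)-u^Tt$$

is the value function for the reduced costs $q-W^Tu$ and $q'-W'^Tu$. These vanish on tight columns and are positive on the others. The function $\Psi_0$ is nonnegative and subadditive.

Let $S$ consist of all $Wy+W'y'$, with $y\in\mathbb Z_+^{n_y}$ and $y'\ge0$, that use only tight columns. Put

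$$G=\operatorname{cl}(S-S),\qquad V=\text{the largest subspace in }G,\qquad \mathcal K=W'\mathbb R_+^{n_y'}.$$

Clearly $\Psi_0=0$ on $S$. By Carathéodory's theorem, there is $\gamma_0$ with $\Psi_0(t)\le\gamma_0\|t\|$ on $\mathcal K$.

**Proposition 3.3.** *For real data satisfying (1.4), the following are equivalent:*

*(a) $\Psi$ is lower semicontinuous;*

*(b) $\Psi_0$ vanishes on $V$, or equivalently on $G$;*

*(c) $V\cap\mathcal K$ spans $V$.*

*If they fail, then $V\neq\{0\}$ and, for some $\eta>0$, both $\{t\in V:\Psi_0(t)=0\}$ and $\{t\in V:\Psi_0(t)\ge\eta\}$ are dense in $V$.*

**Proof.** We first show that $S$ is dense in $G$. Let $w_i$ denote the columns of $(W,W')$ and $q_i$ their costs. If $w_j$ is tight, Farkas' lemma gives $\lambda\ge0$ with $\sum\lambda_iw_i=-w_j$ and $\sum\lambda_iq_i\le-q_j$. Then $\sum\lambda_i(q_i-w_i^Tu)\le0$, so only tight columns occur. Adding these relations gives $\sum_{i\text{ tight}}\lambda_iw_i=0$ with all coefficients positive.

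By Dirichlet's approximation theorem, along a sequence $N\to\infty$ there are integers $m_i(N)$ with $m_i(N)-N\lambda_i\to0$. Then $e_N=\sum m_i(N)w_i\to0$, while all $m_i(N)\to\infty$. For $g\in S-S$, the point $g+e_N$ eventually lies in $S$. This proves density. Since $V$ is open in $G$, the set $S\cap V$ is dense in $V$ and $G=S+V$. The two forms of (b) are therefore equivalent.

(a)⇒(b) follows from density.

(b)⇒(a). Let $t_j\to t$ and $\Psi_0(t_j)\to\ell<\infty$. Choose feasible points whose reduced costs tend to $\ell$. Their non-tight parts are bounded, so along a subsequence they converge to a mixed-integer point $(y,y')$ of reduced cost $\ell$. Since $t-Wy-W'y'\in G$, subadditivity gives $\Psi_0(t)\le\ell$.

(b)⇒(c). For $t\in V$, take a feasible point of very small reduced cost. It uses no non-tight integer column, and its non-tight continuous columns contribute a small vector $p\in\mathcal K$. Since $p\in t-S\subset G$ and $V$ is open in $G$, we have $p\in V$. Tight continuous columns also lie in $V\cap\mathcal K$. Hence $V\subset W\mathbb Z^{n_y}+(V\cap\mathcal K)$. Countably many translates of a proper subspace cannot cover $V$, so (c) holds.

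(c)⇒(b). The convex cone $V\cap\mathcal K$ has interior points relative to $V$ arbitrarily close to $0$. For $t\in V$ we can thus find $z\in S\cap V$ with $t-z\in\mathcal K$ arbitrarily small. Then $\Psi_0(t)\le\gamma_0\|t-z\|$.

Finally, if $\Psi_0(t_0)\ge\eta>0$ for some $t_0\in V$, subadditivity gives $\Psi_0\ge\eta$ on the dense set $t_0-(S\cap V)$. □

**Remark 3.4.** Condition (c) holds if $\mathcal K=\mathbb R^m$. It also holds whenever the tight columns of $W'$ span $V$. This is the case if no column of $W$ is tight. It is also the case for rational matrices, because rational vectors generate a discrete group modulo a rational subspace.

For fixed $q',W,W'$, the vectors $q$ satisfying (1.4) form a convex set, and at its interior points no column of $W$ is tight. Thus (c) can fail only for a Lebesgue null set of $q$.

The following estimate is known for rational data [4].

**Lemma 3.5.** *For real data satisfying (1.3) and (1.4), the value function $\Psi_{LP}$ of the linear relaxation is a maximum of finitely many linear functions, and $\Psi-\Psi_{LP}$ is nonnegative and bounded.*

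**Proof.** Only the upper bound requires proof. By (1.3), countably many translates of $\mathcal K$ cover $\mathbb R^m$, so $\mathcal K$ has an interior point $p$. Applying (1.3) to $t-p$ shows that every $t$ lies in some $Wy+\operatorname{int}\mathcal K$. Hence $\Psi$ is locally bounded above. Rounding down the $y$-part of an optimal solution of the relaxation gives

$$\Psi(t)\le\Psi_{LP}(t)+\sup_{z\in[0,1]^{n_y}}\big(\Psi(Wz)-q^Tz\big),$$

and the supremum is finite. □

## 4 Uniform convergence

We prove the main theorem for $f_*(x,\omega)=\Phi_*(\xi(\omega),b(x,\omega))$, which requires no structural assumption on the data.

**Theorem 4.1.** *Let $\xi$ be arbitrary real random data, and suppose that*

*(i) for every pair of Borel functions $a:\Xi\to\mathbb R^k$ and $a_0:\Xi\to\mathbb R$, the indicators of*

$$\{\omega:a(\xi(\omega))^Tb(x,\omega)\le a_0(\xi(\omega))\},\qquad x\in X,$$

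*form a $P$-stable class;*

*(ii) the set $b(X,\omega)$ is bounded for almost every $\omega$.*

*Then $\{f_*(x,\cdot):x\in X\}$ is $P$-stable. If $f_*$ is real-valued outside one null set, this class is a $P$-uniformity class with bounded integrals if and only if $\sup_x|f_*(x,\cdot)|$ is integrable.*

*The same statements hold for $f$ if, for almost every $\omega$, the function $\Phi(\xi(\omega),\cdot)$ is lower semicontinuous at each point of $b(X,\omega)$.*

**Proof.** Fix $\alpha<\beta$ and $A$ with $P(A)>0$. By (ii), for some $r$ the event

$$A_0=\{\omega\in A:\sup_x\|b(x,\omega)\|<r\}$$

has positive probability. Apply Proposition 3.2 with $\mu$ the law of $\xi$ conditional on $A_0$. Then $A_1=A_0\cap\xi^{-1}(B)$ has positive probability. Define

$$\chi(x,\omega)=\max_{i\le N}\min_{j\le N}\mathbf 1\big\{a_{ij}(\xi(\omega))^Tb(x,\omega)\le a^0_{ij}(\xi(\omega))\big\}.$$

By (i) and Remark 2.4, the functions $\chi(x,\cdot)$ form a $P$-stable class. By (3.2), for all $x\in X$ and $\omega\in A_1$,

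$$f_*(x,\omega)<\alpha\Rightarrow\chi(x,\omega)=1,\qquad f_*(x,\omega)>\beta\Rightarrow\chi(x,\omega)=0. \tag{4.1}$$

Apply Definition 2.2 to $\chi$, the set $A_1$ and the levels $1/3<2/3$, and interchange $s$ and $s'$. We obtain an $n$ and a subset of $A_1^n\times A_1^n$ of positive measure on which no $x$ satisfies $\chi(x,s_i)=1$ and $\chi(x,s_i')=0$ for all $i$. By (4.1), this subset is disjoint from the set in (2.1) formed with $f_*$ and $A$. Hence (2.1) holds, and the class is $P$-stable.

The second assertion follows from Theorem 2.3. Under lower semicontinuity, $f=f_*$ outside one null set. □

For constant $\xi$, condition (i) follows from (H1). The argument of [17, Lemma 3.2] verifies it in another important case.

**Lemma 4.2.** *If the functions $b(x,\cdot)$ lie in a finite-dimensional vector space, then (H1) holds, and (i) holds for every $\xi$.*

**Proof.** The functions $a(\xi)^Tb(x,\cdot)-a_0(\xi)$ and the constants lie in a finite-dimensional space. Apply Theorem 2.5 (a) and (c). □

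**Corollary 4.3.** *In the linear model, let $X$ be bounded and $\sup_x|f(x,\cdot)|$ integrable. Then $F_n\to F$ uniformly on $X$, almost surely, in each of the following cases:*

*(a) $X$ is a finite union of polytopes, and $f(\cdot,\omega)$ is lower semicontinuous on $X$ for almost every $\omega$;*

*(b) (1.4) holds almost surely, and the conditional law of $q$ given $(q',W,W')$ has a Lebesgue density;*

*(c) (1.4) holds almost surely, and $W(\omega),W'(\omega)$ are almost surely rational.*

**Proof.** Conditions (i) and (ii) hold by Lemma 4.2 and boundedness of $X$. In (a), treat each polytope separately and append its inequalities to the second stage. This leaves $f$ unchanged on the polytope and makes the value $+\infty$ outside it. The new value function is therefore lower semicontinuous. In (b) and (c), use Proposition 3.3 and Remark 3.4. □

**Remark 4.4.** Neither (i) nor (ii) can be omitted. Let $b$ satisfy (ii), let $a,a_0$ be measurable functions of $\omega$, and put $M(\omega)=1+\sup_x|a^Tb-a_0|$. Then

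$$\mathbf 1\{a^Tb>a_0\}=\min\{y\in\mathbb Z_+:a^Tb-a_0\le My\}.$$

So uniform convergence for all bounded recourse functions built on $b$ from lower semicontinuous value functions forces the half-space condition.

For (ii), take $X=\mathbb N$, $\omega$ uniform on $[0,1]$, and

$$f(x,\omega)=\min\{y_1'+y_2':y+y_1'-y_2'=\omega x\}=\operatorname{dist}(\omega x,\mathbb Z). \tag{4.2}$$

Here $F\equiv1/4$, whereas Dirichlet's theorem gives $\inf F_n=0$ for every sample.

We can now characterize the data for which the theorem of [17] is valid.

**Theorem 4.5.** *Let $q,q',W,W'$ be fixed real data satisfying (1.3) and (1.4). The following are equivalent:*

*(a) for every $(\Omega,\Sigma,P)$, $X$ and $b$ satisfying (H1) and (H2), the functions $\Psi(b(x,\cdot))$ form a $P$-uniformity class;*

*(b) $\Psi$ is lower semicontinuous;*

*(c) $V\cap\mathcal K$ spans $V$.*

**Proof.** Proposition 3.3 gives (b)⇔(c). Lemma 3.5 and (H2) give an integrable envelope, so Theorem 4.1 yields (b)⇒(a).

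Suppose (b) fails. Take $\eta$ from Proposition 3.3 and a linear isomorphism $L:\mathbb R^\nu\to V$. Let $\Omega=[0,1)^\nu$ carry Lebesgue measure, and let $X=\mathbb N$. On each dyadic cube of side $2^{-j}$ with lower corner $z$, let $b(j,\cdot)$ be a constant $p\in V$ such that $\|p-Lz\|\le2^{-j}$ and

$$\Psi_0(p)=0\ \text{ if $2^jz_1$ is even},\qquad \Psi_0(p)\ge\eta\ \text{ if $2^jz_1$ is odd}.$$

Each $b(j,\cdot)$ takes finitely many values, and $b(j,\omega)\to L\omega$ uniformly. Thus (H2) holds, and the functions $u^Tb(j,\cdot)$ form a $P$-uniformity class.

To verify (H1), fix $a$. If $a\perp V$, the sets concerned are $\emptyset$ and $\Omega$. Otherwise $Y(\omega)=a^TL\omega$ has a continuous distribution. For $\delta>0$, all large $j$ and all $a_0$,

$$\{Y\le a_0-\delta\}\subset\{a^Tb(j,\cdot)\le a_0\}\subset\{Y\le a_0+\delta\}.$$

The remaining $j$ contribute finitely many sets. By the classical Glivenko-Cantelli theorem, the upper limit of the uniform deviation over all these sets is almost surely at most $\sup_{a_0}P(|Y-a_0|\le\delta)$. This tends to $0$ with $\delta$, and Theorem 2.3 gives (H1).

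For fixed $n$, consider the event that the first coordinates of $s_1,\dots,s_n$ all have $j$-th binary digit $0$. These events are independent in $j$ and have probability $2^{-n}$. Almost surely, therefore, for every $n$ one of them occurs. For that $j$, the function $\Psi_0(b(j,\cdot))$ has empirical mean $0$ and expectation at least $\eta/2$. Since $\Psi(t)=\Psi_0(t)+u^Tt$, we obtain $\liminf_n\sup_X|F_n-F|\ge\eta/2$ almost surely. Thus (a) fails. □

Failure also occurs with affine right-hand sides. In the next two examples $X=[0,1]$, $\omega$ is uniform on $[0,1]$, and $z$ and the $y_i$ range over $\mathbb Z_+$. Slack variables put the programs in the form (1.2). In both, $z=1$, $y=0$ is feasible, so $f$ takes only the values $0$ and $1$.

**Example 4.6.** Let

$$f(x,\omega)=\min\big\{z:\ |\sqrt2y_1-y_2-x|\le z,\ \ |\omega y_1-y_3|\le\tfrac14+z,\ \ y_1+z\ge1\big\}.$$

Then $f=0$ exactly when $x$ is the fractional part of $\sqrt2N$ for a necessarily unique $N\ge1$, and $\operatorname{dist}(N\omega,\mathbb Z)\le1/4$. Hence $\min F=1/2$. By Dirichlet's theorem, $\min F_n=0$ for every sample. Even the optimal values fail to converge to the true one.

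**Example 4.7.** Let

$$f(x,\omega)=\min\big\{z:\ |\sqrt2y_1-y_2-x|\le z,\ \ y_3-y_1\le z,\ \ -z\le\sqrt2y_3-y_4-\omega\le2x+z\big\}.$$

This is a fixed-data model. Condition (1.3) holds by taking $z$ large, and (1.4) holds with $u=0$. The right-hand side is bounded and affine in $(x,\omega)$, so (H1) and (H2) hold.

Take any of the infinitely many positive integer solutions of $2N^2-M^2=1$, and put

$$x_N=\sqrt2N-M=\frac1{\sqrt2N+M}>\frac1{3N}.$$

At $x_N$, the value $z=0$ forces $y_1=N$ and $y_3\le N$. Therefore $P(f(x_N,\cdot)=0)\le2(N+1)x_N\to1/\sqrt2$, and $F(x_N)\ge1/4$ for large $N$.

Suppose the fractional part of $N\omega$ lies in $[2/3,1)$, and let $j=\lceil N\omega\rceil$. Since $M$ and $N$ are coprime, there is $y_3\in\{1,\dots,N\}$ for which $y_4=(y_3M-j)/N$ is an integer. It is nonnegative because $M\ge N\ge j$. Moreover,

$$\sqrt2y_3-y_4-\omega=(j/N-\omega)+y_3x_N/N\in[0,2x_N].$$

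So $f(x_N,\omega)=0$.

By Weyl's theorem, along any fixed sequence of distinct integers $N$, the vectors $(Ns_1,\dots,Ns_n)$ are almost surely equidistributed modulo $1$ [13, Chapter 1, Theorems 4.1 and 6.3]. Hence $F_n(x_N)=0$ for infinitely many of our $N$. Almost surely, $\sup_X|F_n-F|\ge1/4$ for all $n$.

## 5 Rate of convergence

This section concerns the linear model with real-valued $f$. Call a measurable function $\rho:\Omega\to[1,\infty)$ an *integer bound* if adding the constraint $\|y\|\le\rho(\omega)$ changes none of the values $f(x,\omega)$, $x\in X$. Put

$$A_j=\{\omega:2^j\le\log_2(1+\rho(\omega))<2^{j+1}\}\quad(j\ge0),\qquad \kappa=n_y+m\log(n_y'+2).$$

**Theorem 5.1.** *In the linear model with arbitrary real random data, suppose that $f$ has an integer bound $\rho$ and a measurable envelope $v\ge\sup_x|f(x,\cdot)|$ with*

$$J:=\sum_{j\ge0}2^{j/2}\|v\mathbf 1_{A_j}\|_{L^2}<\infty. \tag{5.1}$$

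*Then $\{f(x,\cdot):x\in X\}$ is $P$-Donsker and, with an absolute constant $C$,*

$$\mathbb E\sup_X|F_n-F|\le CJ\sqrt{n_x\kappa/n}.$$

By the Cauchy–Schwarz inequality, (5.1) holds if $\int v^2\log^{1+\delta}(1+\rho)\,dP<\infty$ for some $\delta>0$.

**Proof.** For later use we treat $\varphi=f-g$ with $|\varphi|\le v$. Here $g$ is jointly measurable, and each $g(\cdot,\omega)$ agrees on $X$ with a maximum of at most $M$ affine functions. We prove the assertions for $\varphi$ with $\kappa$ replaced by $\kappa+\log M$. The theorem is the case $g=0$.

Fix $\omega$. Let $\mathcal C\subset\mathbb R^{m+1}$ be the cone generated by $(0,1)$ and the vectors $(w_i',q_i')$, where $w_i'$ are the columns of $W'$. Each facet is spanned by at most $m$ generators. Hence $\mathcal C$ is described by at most $N_0=(n_y'+1)^m+2m+2$ linear inequalities.

Since $f$ is finite and finitely many $y$ suffice, the infimum in (1.2) is attained. Thus $\varphi(x,\omega)\le\alpha$ exactly when

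$$\big(h-Tx-Wy,\ \alpha+\ell(x)-q^Ty\big)\in\mathcal C$$

for some $y\in\mathbb Z_+^{n_y}$ with $\|y\|\le\rho(\omega)$ and some affine piece $\ell$ of $g$. For $\omega\in A_j$, this is decided by at most $K_j=MN_0\,2^{2^{j+1}n_y}$ affine inequalities in $x$.

Suppose the sets $\{(\omega,\alpha):\varphi(x,\omega)\mathbf 1_{A_j}(\omega)\le\alpha\}$ shatter $p\ge d:=n_x+1$ points $(\omega_i,\alpha_i)$. All $\omega_i$ must lie in $A_j$. So at most $pK_j$ inequalities $a^Tx\le a_0$ show at least $2^p$ truth patterns as $x$ varies. Theorem 2.5 (a), applied to the functions $(a,a_0)\mapsto a^Tx-a_0$, gives $2^p\le(epK_j/d)^d$. Consequently

$$p\le Cd\log K_j\le C'n_x2^j(\kappa+\log M).$$

Apply Theorem 2.5 (b) to $\varphi\mathbf 1_{A_j}$ and sum over $j$. This proves the estimate.

The same count shows that, for every $l$, the class $\varphi\mathbf 1_{A_0\cup\dots\cup A_l}$ is $P$-Donsker. The normalized empirical process of the remainder has expected supremum at most a constant times $\sum_{j>l}2^{j/2}\|v\mathbf 1_{A_j}\|_{L^2}$, uniformly in $n$. This tends to $0$ as $l\to\infty$, so the full process is asymptotically tight [22, Theorem 1.5.6]. Its finite-dimensional distributions converge because $v\in L^2$. The class is therefore $P$-Donsker. □

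Condition (5.1) is sharp in the following sense. The example adapts the Borisov–Durst condition $\sum\sqrt{p_i}<\infty$ for subsets of $\mathbb N$ [8, Section 7.3]; compare also [21, Proposition 3.9].

**Example 5.2.** Let $(\pi_j)_{j\ge1}$ be any probability vector with $\sum2^{j/2}\sqrt{\pi_j}=\infty$. We construct a model with $v=1$, $P(A_j)=\pi_j$ and $\sqrt n\,\mathbb E\sup_X|F_n-F|\to\infty$.

Take $X=[0,1]$ and $\Omega=\mathbb N$, with masses $p_i=2^{1-j}\pi_j$ for $2^{j-1}\le i<2^j$. As in (4.2), $f(x,i)=\operatorname{dist}(4^ix,\mathbb Z)$ is a recourse function. It has the integer bound $\rho(i)=4^i$, and $P(A_j)=\pi_j$.

Put $\Delta_i=P_n\{i\}-p_i$ and $x=\frac12\sum_{i:\Delta_i>0}4^{-i}$. Then $f(x,i)\ge1/3$ if $\Delta_i>0$, and $f(x,i)\le1/6$ otherwise. Since $\sum\Delta_i=0$,

$$F_n(x)-F(x)=\sum_i\Delta_i\big(f(x,i)-\tfrac14\big)\ge\tfrac1{12}\sum_i|\Delta_i|.$$

By the central limit theorem and Fatou's lemma,

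$$\liminf_n\sqrt n\sum_i\mathbb E|\Delta_i|\ge\sqrt{2/\pi}\sum_i\sqrt{p_i(1-p_i)}=\infty.$$

For fixed matrices, subtracting the linear relaxation removes the need for an extra logarithmic moment.

**Corollary 5.3.** *In the linear model, let $X$ be bounded and $f$ real-valued, and put $R=1+\|h\|+\|T\|$. Assume one of the following:*

*(a) $W,W'$ are fixed and rational, and $(\|q\|+\|q'\|)R\in L^2(P)$;*

*(b) $q,q',W,W'$ are fixed real data satisfying (1.3), (1.4) and the equivalent conditions of Theorem 4.5, and $R\in L^2(P)$.*

*Then $\{f(x,\cdot):x\in X\}$ is $P$-Donsker and $\mathbb E\sup_X|F_n-F|=O(n^{-1/2})$.*

**Proof.** Let $g$ be the value of the linear relaxation. Put $\bar q=\|q\|+\|q'\|$ in case (a) and $\bar q=1$ in case (b). Constants $C$ now depend on $X$ and the fixed data. We show that

$$|g|\le C\bar qR,\qquad |f-g|\le C\bar q, \tag{5.2}$$

and that $f-g$ has the form treated in the proof of Theorem 5.1, with $\rho=CR$.

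*Case (a).* We use the proximity argument of Cook, Gerards, Schrijver and Tardos [7]. For each orthant, fix finitely many integer generators of its intersection with $\ker(W,W')$. If the relaxation were unbounded, a nonnegative generator would have negative cost, giving $f=-\infty$. So the relaxation has a basic optimal solution $z^*$, and $\|z^*\|\le CR$.

For a feasible mixed-integer point $z$, write $z-z^*=\sum\lambda_ie_i$ with $\lambda_i>0$ and generators $e_i$ from one orthant. Every point $z^*+\sum\mu_ie_i$ with $0\le\mu_i\le\lambda_i$ is feasible for the relaxation. In particular, each $e_i$ has nonnegative cost. Thus $z-\sum\lfloor\lambda_i\rfloor e_i$ is mixed-integer feasible, costs no more than $z$, and lies within distance $C$ of $z^*$. This gives (5.2) and the integer bound. By duality, $g(\cdot,\omega)$ is on $X$ a maximum of at most $2^{n_y+n_y'}$ affine functions, one for each minimal face of $D$.

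*Case (b).* Lemma 3.5 gives (5.2) and the required form of $g$. Subtracting $u^T(h-Tx)$ from both $f$ and $g$, we may work with $\Psi_0$. Write $G=V+\Lambda$. Replace the tight columns by continuous columns $\pm v_i$ and integer columns $\pm l_i$ of zero cost, where $(v_i)$ and $(l_i)$ are bases of $V$ and $\Lambda$. The value function does not change, because $S\subset G$ and the subadditive function $\Psi_0$ vanishes on $G$.

A feasible point of cost at most $\Psi_0(h-Tx)+1\le CR$ has non-tight variables of size at most $CR$. Its contribution from $G$, and hence its lattice coordinates, are then of size at most $CR$ as well. Using only one column of each pair $\pm l_i$ gives the integer bound.

In both cases,

$$\|\bar q\mathbf 1_{A_j}\|_{L^2}\le2^{-2^j}\|\bar q(1+\rho)\|_{L^2},$$

so (5.1) holds for the envelope $C\bar q$ of $f-g$. The proof of Theorem 5.1 gives both conclusions for $f-g$. The theorem also applies to $g$, which has no integer variables, with $\rho=1$ and envelope $C\bar qR$. Both conclusions are preserved under addition. □

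## 6 Concluding remarks

Rationality of the recourse matrices supplies two properties: locally polyhedral level sets and lower semicontinuity. The first survives for all real data once closures are taken. For fixed data satisfying (1.3) and (1.4), the second is exactly what the theorem of [17] requires.

The consequences for optimization follow in the usual way. Uniform convergence implies convergence of the optimal values. When $X$ is bounded, the Donsker property yields their limit distribution through the delta method for the infimum [9, 16].

The necessity in Theorem 4.5 refers to all right-hand sides satisfying (H1) and (H2). Example 4.7 shows that failure can occur for an affine right-hand side, but we do not claim this for every value function that fails to be lower semicontinuous. The rates are proved only for the linear model, and costs or recourse matrices depending on $x$ are not treated.

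## References

[1] Z. Artstein and R.J.-B. Wets, "Consistency of minimizers and the SLLN for stochastic programs", *Journal of Convex Analysis* 2 (1995) 1–17.

[2] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin 1982.

[3] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, "Maximal lattice-free convex sets in linear subspaces", *Mathematics of Operations Research* 35 (2010) 704–720.

[4] C.E. Blair and R.G. Jeroslow, "The value function of a mixed integer program: I", *Discrete Mathematics* 19 (1977) 121–138.

[5] N. Bourbaki, *General Topology, Chapters 5–10*, Springer, Berlin 1989.

[6] H. Cheng, Y. Zheng, M. Molinaro and A. Basu, "Sample complexity of stochastic optimization with integer variables", arXiv:2605.07239, 2026.

[7] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming* 34 (1986) 251–264.

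[8] R.M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, Cambridge 1999.

[9] A. Eichhorn and W. Römisch, "Stochastic integer programming: limit theorems and confidence intervals", *Mathematics of Operations Research* 32 (2007) 118–135.

[10] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York 1995.

[11] V. Krätschmer, "First order asymptotics of the sample average approximation method to solve risk averse stochastic programs", arXiv:2107.13863, 2021.

[12] V. Krätschmer, "Nonasymptotic upper estimates for errors of the sample average approximation method to solve risk averse stochastic programs", arXiv:2301.05539, 2023.

[13] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York 1974.

[14] M. Lubin, J.P. Vielma and I. Zadik, "Mixed-integer convex representability", *Mathematics of Operations Research* 47 (2022) 720–749.

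[15] R.R. Meyer, "On the existence of optimal solutions to integer and mixed-integer programming problems", *Mathematical Programming* 7 (1974) 223–235.

[16] H.D. Nguyen, J. Westerhout and X. Guo, "On rates of convergence for sample average approximations without smoothness", arXiv:2604.25153, 2026.

[17] G.Ch. Pflug, A. Ruszczyński and R. Schultz, "On the Glivenko-Cantelli problem in stochastic programming: mixed-integer linear recourse", ZIB Preprint SC 97-04, 1997; *Mathematical Methods of Operations Research* 47 (1998) 39–49.

[18] D. Pollard, *Convergence of Stochastic Processes*, Springer, New York 1984.

[19] W. Römisch and S. Vigerske, "Quantitative stability of fully random mixed-integer two-stage stochastic programs", *Optimization Letters* 2 (2008) 377–388.

[20] M. Talagrand, "The Glivenko-Cantelli problem", *The Annals of Probability* 15 (1987) 837–870.

[21] L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions", arXiv:2607.20411, 2026.

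[22] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.

[23] T. Xu, L. Wei and K. Yu, "A characterization of compact mixed-integer convex representable sets", arXiv:2612.03152, 2026.
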